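\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\area}{\operatorname{area}}

\begin{document}
\title{How Many Singular Values of the Resolvent Can Be Large?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For an $n$ by $n$ matrix $A$, let $\Lambda_{\epsilon}^{(j)}(A)$ be the set of points
$z \in \mathbb{C}$ where the $j$th largest singular value of $(A-zI)^{-1}$ exceeds
$1/\epsilon$. The first of these sets is the $\epsilon$-pseudospectrum.
We prove that for every matrix $A$ and every $\delta \in (0,1)$, the areas of the sets
with $j>k$ add up to at most $\pi ( \tau_k + 100 n \epsilon^2 / \delta^2 )/(1-\delta)$.
Here $\tau_k$ is the sum of the positive eigenvalues of $AA^H - A^H A$, with the $k$
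largest left out. The coefficient $\pi$ of $\tau_k$ is best possible for every $k$.
For $k=0$ and suitable $\epsilon = \epsilon_n$, the bound is attained as
$n \rightarrow \infty$ by Grcar matrices and by all banded periodic twisted Toeplitz
matrices with $C^2$ coefficients.
The inequality gives a structural reason for a resolvent to resemble a rank one matrix.
If $AA^H - A^H A$ has at most one positive eigenvalue, then on the $\epsilon$-pseudospectrum,
outside a set of area $O( n \epsilon^2 / \eta^2 )$, the resolvent is within relative
distance $\eta$ of a rank one matrix, and its leading left and right singular vectors have
inner product less than $\eta$ in modulus.
\end{abstract}

\section{Introduction} \label{sec:intro}
Let $A$ be a complex square matrix of order $n$. Write
$\sigma_1 (z) \geq \cdots \geq \sigma_n (z)$ for the singular values of $(A-zI)^{-1}$, and
$u_j (z)$ and $v_j (z)$ for its left and right singular vectors. The numbers $\sigma_j (z)$
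are the reciprocals of the singular values of $A-zI$, and with the convention $1/0 = \infty$
this defines them at eigenvalues as well. For $\epsilon > 0$ we study the nested sets
\begin{equation}
\Lambda_{\epsilon}^{(j)} (A) := \{ z \in \mathbb{C} : \sigma_j (z) > 1/ \epsilon \} ,
\qquad j = 1, \ldots , n . \label{sets}
\end{equation}
The largest is the {\em $\epsilon$-pseudospectrum} $\Lambda_{\epsilon} (A)$ \cite{TrefEmb};
for the others, see \cite{AGV}. The number of these sets that contain $z$ is the numerical
rank of the resolvent at threshold $1/\epsilon$.

Greenbaum, Kyanfar and Salemi \cite{GKS} found that for several highly nonnormal matrices
the set
\[
S_{\eta} (A) := \{ z \in \mathbb{C} : \sigma_2 (z) / \sigma_1 (z) < \eta \} ,
\]
on which the resolvent is close to a rank one matrix, is large and resembles a
pseudospectrum, and that $| u_1 (z)^H v_1 (z) |$ is small on most of it. This behavior
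affects the quality of bounds on $\| f(A) \|$; see \cite{GreenWell,CrouGreen}.
The general results in \cite{GKS} are local. They start from the second smallest singular
value of $A - \lambda I$ at an eigenvalue $\lambda$, and from certain near orthogonality
relations there. That paper asks which matrices satisfy these relations, and where
$| u_1^H v_1 |$ is small. Behind both questions is a more basic one: what property of a
matrix, visible without any knowledge of its eigenvalues, keeps most singular values of its
resolvent from being large?

We show that the {\em self-commutator}
\[
D(A) := A A^H - A^H A
\]
supplies such a property. This matrix is Hermitian, has trace zero, and does not change when
$A$ is shifted. Let $\mu_1 \geq \cdots \geq \mu_n$ be its eigenvalues, and define
\begin{equation}
\tau_k (A) := \sum_{j>k} \max ( \mu_j , 0 ) . \label{tau}
\end{equation}
Thus $\tau_0 (A)$ is half the trace norm of $D(A)$, and $\tau_1 (A) = 0$ exactly when
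$D(A)$ has at most one positive eigenvalue. Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $A$ be any $n$ by $n$ matrix. For all $\epsilon > 0$, $\delta \in (0,1)$ and
$k = 0, \ldots , n-1$,
\begin{equation}
\sum_{j>k} \area \Lambda_{\epsilon}^{(j)} (A) \leq
\frac{\pi}{1- \delta} \left( \tau_k (A) + \frac{100\, n \epsilon^2}{\delta^2} \right) .
\label{main}
\end{equation}
\end{theorem}

Neither $\| A \|$ nor any eigenvalue condition number appears in (\ref{main}). The dimension
enters only through $n \epsilon^2$, a term that is needed already for normal matrices. When
that term is negligible, the theorem says that the pseudospectrum has area at most about
$\pi \tau_0 (A)$, and that a second large singular value can occur only on an area of about
$\pi \tau_1 (A)$. More precisely, if $A_n$ has order $n$ and $n \epsilon_n^2 \rightarrow 0$,
then letting $\delta \rightarrow 0$ after $n \rightarrow \infty$ gives
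\begin{equation}
\limsup_{n \rightarrow \infty} \sum_{j>k} \area \Lambda_{\epsilon_n}^{(j)} (A_n) \leq
\pi \limsup_{n \rightarrow \infty} \tau_k (A_n) . \label{limit}
\end{equation}
The theorem bounds the size of these sets; it does not say where they lie.

Section \ref{sec:examples} evaluates $\tau_k$ for several families of matrices and shows that
the coefficient $\pi$ cannot be lowered for any $k$. Section \ref{sec:earlier} compares
(\ref{main}) with earlier inequalities.

The proof occupies the next two sections. In Section \ref{sec:lattice} we show that a
diagonalizable matrix with eigenvalues on a square lattice has well-conditioned eigenvalues,
uniformly in its order, if its self-commutator satisfies a one-sided bound. In Section
\ref{sec:genl} we use approximate eigenvectors of $A$ to build such a matrix, and find that
too many of them would make it ill-conditioned.

Section \ref{sec:rankone} draws the consequences for $S_{\eta} (A)$ and for $u_1^H v_1$.
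Section \ref{sec:Toeplitz} shows that (\ref{limit}) with $k=0$ is an equality, for suitable
$\epsilon_n$, for Grcar matrices and for periodic twisted Toeplitz matrices. Extensions and
open problems are collected in Section \ref{sec:open}.

We write $^H$ for the conjugate transpose, $\| \cdot \|$ for the 2-norm and $\| \cdot \|_F$
for the Frobenius norm. For Hermitian matrices, $X \leq Y$ means that $Y-X$ is positive
semidefinite. The sum of the positive eigenvalues of a Hermitian matrix $X$ is denoted by
$\tr X_{+}$. It equals the maximum of $\tr (XY)$ over $0 \leq Y \leq I$, and the maximum is
attained at an orthogonal projection. The symbols $\partial$ and $\bar{\partial}$ are the
Wirtinger derivatives, so $4 \partial \bar{\partial}$ is the Laplacian. Integrals over
subsets of $\mathbb{C}$ are with respect to area.

\section{Examples} \label{sec:examples}

{\bf Normal matrices.} Here $D(A)=0$, and the singular values of $A-zI$ are the distances
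from $z$ to the eigenvalues. The left side of (\ref{main}) with $k=0$ is therefore exactly
$\pi n \epsilon^2$. So, for fixed $\delta$, the second term in (\ref{main}) has the right order.

\medskip \noindent
{\bf Jordan blocks.} The nilpotent Jordan block $J_m$ of order $m \geq 2$ has
$D( J_m ) = e_1 e_1^T - e_m e_m^T$. Given any $\mu_1 \geq \cdots \geq \mu_r > 0$, the matrix
\[
A = \mbox{blockdiag} ( \sqrt{\mu_1}\, J_m , \ldots , \sqrt{\mu_r}\, J_m )
\]
therefore has these numbers as the positive eigenvalues of $D(A)$. The test vector
$[ 1, z, \ldots , z^{m-1} ]^T$ shows that $J_m - zI$ has a singular value at most $|z|^m$.
Take $\epsilon = 1/m$. Any disk about the origin of radius less than $\sqrt{\mu_j}$ then lies
in $\Lambda_{\epsilon}^{(j)} (A)$ for large $m$, since each of the first $j$ blocks
contributes a small singular value there. Together with (\ref{limit}), this gives
\[
\lim_{m \rightarrow \infty} \sum_{j>k} \area \Lambda_{1/m}^{(j)} (A) = \pi \sum_{j=k+1}^{r} \mu_j
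\qquad \mbox{for every } k .
\]
Hence the leading term in (\ref{main}) is sharp for all $k$ at once, whatever positive
eigenvalues are prescribed for $D(A)$.

\medskip \noindent
{\bf Arnoldi matrices.} Suppose $n$ steps of the Arnoldi process are applied to a normal
matrix $L$, giving $LQ = QA + \beta q e_n^T$, where $[Q,q]$ has orthonormal columns and
$\beta \geq 0$. The Hessenberg matrix $A = Q^H L Q$ can be highly nonnormal; a cyclic shift $L$
produces $J_n^T$. However, $A^H A = Q^H L^H L Q - \beta^2 e_n e_n^T$ and
$A A^H \leq Q^H L L^H Q$, so $D(A) \leq \beta^2 e_n e_n^T$. Thus
$\tau_0 (A) \leq \beta^2$ and $\tau_1 (A) = 0$, for every normal $L$ and every starting vector.

\medskip \noindent
{\bf The Grcar matrix.} This Toeplitz matrix, one of the test problems in \cite{GKS}, has
nonzero entries $A_{j,j-1} = -1$ and $A_{j,j+l} = 1$, $l = 0,1,2,3$. For $n \geq 6$, direct
multiplication shows that $D(A)$ vanishes outside two corner blocks. The upper left one is
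\[
\left[ \begin{array}{ccc} 2 & 2 & 1 \\ 2 & 2 & 1 \\ 1 & 1 & 1 \end{array} \right] ,
\]
and the lower right one is its negative with rows and columns reversed. The displayed block
has eigenvalues $0$ and $(5 \pm \sqrt{17})/2$, so
\begin{equation}
\tau_0 = 5 , \qquad \tau_1 = (5 - \sqrt{17})/2 \approx 0.438 , \qquad \tau_2 = 0 .
\label{grcar}
\end{equation}
For $\epsilon = 10^{-6}$ and $6 \leq n \leq 10^4$, Theorem \ref{thm:main} with $\delta = 0.01$
bounds the areas of the first three sets in (\ref{sets}) by $5.07 \pi$, $0.46 \pi$ and
$0.011 \pi$.

\medskip \noindent
{\bf Banded matrices.} Let $n > 4q$, and let $A$ have entries $A_{j,j+l} = a_{l,j}$ for
$|l| \leq q$ and zeros elsewhere, with row and column indices taken modulo $n$. Ordinary band
matrices are included by setting the corner entries to zero. Then
\begin{equation}
D(A)_{j,j+m} = \sum_{l - l' = m} \left( a_{l,j}\, \overline{a_{l',j+m}} -
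a_{l,j-l'}\, \overline{a_{l',j-l'}} \right) , \qquad |m| \leq 2q , \label{banded}
\end{equation}
and all other entries of $D(A)$ vanish. Suppose that $| a_{l,j} | \leq K_0$ and
$\sum_j | a_{l,j+1} - a_{l,j} | \leq K_1$ for each $l$. For each pair $(l,l')$, the moduli of
the terms in (\ref{banded}) sum over $j$ to at most $2q K_0 K_1$. The trace norm of a matrix
is at most the sum of the moduli of its entries, so
\[
\tau_0 (A) \leq q (2q+1)^2 K_0 K_1 .
\]
The sets (\ref{sets}) are nested. Hence, for $\epsilon \leq n^{-1/2}$, the area on which the
resolvent has $k$ or more singular values above $1/\epsilon$ is at most $C/k$, where $C$
depends only on $q$, $K_0$ and $K_1$. The diagonals of $A$ may have jumps.

\section{Relation to Earlier Area Inequalities} \label{sec:earlier}
Links between area and self-commutators are classical for operators on infinite-dimensional
spaces. For a hyponormal operator $T$, Putnam's inequality \cite{Putnam} bounds
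$\pi \| D(T) \|$ by the area of the spectrum, and the Berger--Shaw theorem \cite{BergerShaw}
gives a similar bound for the trace when $T$ is multicyclic. Closer to Theorem \ref{thm:main}
is an inequality in the opposite direction. If $D(T)$ is of trace class, then the theory of
Helton and Howe \cite{HeltonHowe} and of Carey and Pincus \cite{CareyPincus} gives
\begin{equation}
\int | \mbox{index} (T-zI) | \leq \pi \tr | D(T) | , \label{index}
\end{equation}
where the integral is over the points at which $T-zI$ is Fredholm. The underlying estimate is
a remark of L.~Brown in \cite{HeltonHowe}; see also \cite[Proposition 3.8]{Sugahara}.

For matrices these statements are empty, since a hyponormal matrix is normal and every index
is zero. Theorem \ref{thm:main} is a counterpart of (\ref{index}) in which the index is replaced
by the number of small singular values. That number is not a topological invariant, and there is
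no cancellation between approximate null vectors of $A-zI$ and those of its conjugate transpose.
For other uses of operator models in the study of pseudospectra of matrices, see \cite{PalYak}.

The familiar bounds on the area of a pseudospectrum involve eigenvectors. The Bauer--Fike
theorem gives $\pi n \kappa^2 \epsilon^2$, where $\kappa$ is the condition number of an
eigenvector matrix \cite{TrefEmb}. For distinct eigenvalues, the area is asymptotic as
$\epsilon \rightarrow 0$ to $\pi \epsilon^2$ times the sum of the squared eigenvalue condition
numbers \cite[Lemma 3.2]{BKMS}. These quantities can be enormous or infinite for the matrices
of Section \ref{sec:examples}. Bounds on the expected area are known for random perturbations
\cite{BKMS} and random compressions \cite{Shah}.

One can also compare $A$ with a normal matrix. Kachkovskiy and Safarov \cite{KachSaf} proved
that there is one within distance $C \| D(A) \|^{1/2}$, with $C$ an absolute constant. This
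bounds the left side of (\ref{main}) by $\pi n ( \epsilon + C \| D(A) \|^{1/2} )^2$. For a
Jordan block that bound grows like $n$, while (\ref{limit}) gives $\pi$. The proof below does
not approximate $A$ by a normal matrix.

\section{Analysis for Eigenvalues on a Lattice} \label{sec:lattice}
Let $\Gamma := \sqrt{\pi}\, ( \mathbb{Z} + i \mathbb{Z} )$, the square lattice whose cells have
area $\pi$. The results of this section are modeled on the interpolation theorems for Fock
spaces of Seip and Wallst\'en \cite{SeipWall} and of Berndtsson and Ortega Cerd\`a \cite{BOC},
with the self-commutator in the role of the Laplacian of the weight. As in \cite{SeipWall}, we
use the Weierstrass sigma function of $\Gamma$. We call it $g$, to avoid confusion with singular
values. Grouping the factors belonging to $\pm \omega$ and $\pm i \omega$ gives
\[
g(z) = z\, g_0 (z) , \qquad g_0 (z) := \prod_{\omega} \left( 1 - z^4 / \omega^4 \right) ,
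\]
where $\omega$ runs over the points of $\Gamma$ with $\mbox{Re}\, \omega > 0$ and
$\mbox{Im}\, \omega \geq 0$. This entire function has simple zeros exactly on $\Gamma$.
We need the classical fact that $| g(z) |^2 e^{-|z|^2}$ is periodic with respect to $\Gamma$
\cite[Chapter 1]{Zhu}, and the estimate
\begin{equation}
\left( 2\, | g' (z) - \bar{z} g(z) |^2 + | g(z) |^2 \right) e^{-|z|^2} \leq 6
\qquad \mbox{for } |z|^2 \leq \pi /2 . \label{six}
\end{equation}

To verify (\ref{six}), recall that $\sum_{(l,m) \neq (0,0)} ( l^2 + m^2 )^{-2}$ equals
$2 \pi^2 /3$ times Catalan's constant, which is less than $1$. So
$\sum_{\omega} | \omega |^{-4} < 1/6$. With $r := |z|^2$, it follows that
$| g_0 | \leq e^{r^2 /6}$ and $| z g_0' | \leq \frac{2}{3} r^2 e^{r^2 /6}$. Since
$g' - \bar{z} g = (1-r) g_0 + z g_0'$, the left side of (\ref{six}) is at most
\[
\left( 2 \left( |1-r| + {\textstyle \frac{2}{3}} r^2 \right)^2 + r \right) e^{r^2 /3 - r} .
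\]
For $0 \leq r \leq 1$ the two factors are at most $3$ and $1$. For $1 \leq r \leq \pi /2$ they
are at most $11.4$ and $e^{-2/3} < 0.52$. This proves (\ref{six}).

\begin{theorem}
\label{thm:proj}
Let $T$ be a diagonalizable matrix whose distinct eigenvalues $\lambda_1 , \lambda_2 , \ldots$
lie in $\Gamma$, with any multiplicities. Let $P_1 , P_2 , \ldots$ be the corresponding
spectral projections. If $D(T) \geq - \alpha I$ for some $\alpha \in [0,1)$, then
$\| P_j \|^2 \leq 6/(1- \alpha )$ for every $j$.
\end{theorem}

\begin{proof}
The resolvent of $T$ has only simple poles, all in $\Gamma$, so $F(z) := g(z) (T-zI)^{-1}$ is
entire. Put
\[
\Phi (z) := e^{-|z|^2} \| F(z) \|^2 .
\]
By periodicity, $| g(z) |^2 e^{-|z|^2}$ is bounded, and it is asymptotic to
$| z - \lambda_j |^2$ as $z \rightarrow \lambda_j$. Hence $\Phi$ tends to $0$ at infinity and
$\Phi ( \lambda_j ) = \| P_j \|^2$. It is enough to bound $\Phi$ at a point $z_0$ where it
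attains its maximum. Shifting $T$ by a lattice point translates $\Phi$, so we may assume that
$| z_0 |^2 \leq \pi /2$.

Choose a unit vector $v$ with $F( z_0 ) F( z_0 )^H v = \| F( z_0 ) \|^2 v$, and define the row
vectors
\[
y(z) := v^H F(z) , \qquad w(z) := y' (z) - \bar{z}\, y(z) .
\]
The smooth function $\psi := e^{-|z|^2} \| y \|^2$ is at most $\Phi$ and equals $\Phi$ at
$z_0$, so it also has a maximum at $z_0$. Its derivatives are
\[
\partial \psi = e^{-|z|^2}\, w y^H , \qquad
\bar{\partial} \partial \psi = e^{-|z|^2} \left( \| w \|^2 - \| y \|^2 \right) .
\]
From now on all functions are evaluated at $z_0$. We have $y \neq 0$, and
\begin{equation}
w y^H = 0 , \qquad \| w \| \leq \| y \| . \label{maxcond}
\end{equation}

Let $B := T - z_0 I$ and $\beta := g' - \bar{z}_0 g$. The identity $y(z) (T-zI) = g(z) v^H$ and
its derivative give
\begin{equation}
y B = g v^H , \qquad w B = y + \beta v^H . \label{yB}
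\end{equation}
Also $F y^H = \| y \|^2 v$ and $BF = gI$, so $\| y \|^2 B v = g y^H$. By (\ref{maxcond}), this
implies $wBv = 0$, and then (\ref{yB}) gives $yv = - \beta$. Therefore
\[
w B y^H = \| y \|^2 + \beta\, \overline{yv} = \| y \|^2 - | \beta |^2 .
\]
The hypothesis says that $B^H B \leq B B^H + \alpha I$, so
$\| B y^H \|^2 \leq | g |^2 + \alpha \| y \|^2$. Using (\ref{maxcond}) again,
\[
\| y \|^2 - | \beta |^2 \leq \frac{1}{2} \left( \| w \|^2 + \| B y^H \|^2 \right) \leq
\frac{1}{2} \left( (1+ \alpha ) \| y \|^2 + | g |^2 \right) .
\]
Thus $(1- \alpha ) \| y \|^2 \leq 2 | \beta |^2 + | g |^2$. Multiplying by $e^{- | z_0 |^2}$ and
applying (\ref{six}), we obtain $(1- \alpha ) \Phi ( z_0 ) \leq 6$.
\end{proof}

The same hypothesis controls all of the projections together, at the cost of a factor of $2$.

\begin{theorem}
\label{thm:Riesz}
Under the assumptions of Theorem \ref{thm:proj}, every vector $x$ satisfies
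\begin{equation}
\sum_j \| P_j x \|^2 \leq \frac{12}{1- \alpha}\, \| x \|^2 . \label{Riesz}
\end{equation}
\end{theorem}

\begin{proof}
We first show that any vectors $y_j$ with $T^H y_j = \bar{\lambda}_j y_j$ satisfy
\begin{equation}
\Big\| \sum_j y_j \Big\|^2 \leq 2 \sum_j \| y_j \|^2 . \label{Bessel}
\end{equation}
For $\xi \in \mathbb{C}$ define
\[
y( \xi ) := \sum_j e^{\xi \bar{\lambda}_j - \bar{\xi} \lambda_j}\, y_j , \qquad
\gamma := \| y \|^2 , \qquad w := \bar{\partial} y + T y .
\]
Then $\partial y = T^H y$, and so $\partial w = T^H w + D(T) y$. It follows that
\[
\partial \gamma = w^H y , \qquad
\bar{\partial} \partial \gamma = ( \partial w )^H y + w^H \bar{\partial} y =
\| w \|^2 + y^H D(T) y ,
\]
and hence
\[
\bar{\partial} \partial \left( e^{| \xi |^2} \gamma \right) =
e^{| \xi |^2} \left( \| w + \xi y \|^2 + y^H ( D(T) + I ) y \right) \geq 0 .
\]
Thus $e^{| \xi |^2} \gamma$ is subharmonic, and the mean of $\gamma$ on the circle
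$| \xi | = r$ is at least $e^{- r^2} \gamma (0)$. The integral of $\gamma$ over the disk
$| \xi | \leq \sqrt{\pi} /2$ is therefore at least $\pi ( 1 - e^{- \pi /4} ) \gamma (0)$.
This disk lies in the square $| \mbox{Re}\, \xi | , | \mbox{Im}\, \xi | \leq \sqrt{\pi} /2$.
The functions $e^{\xi \bar{\lambda} - \bar{\xi} \lambda}$, $\lambda \in \Gamma$, have modulus
one and are orthogonal on that square, so the integral of $\gamma$ over the square is
$\pi \sum_j \| y_j \|^2$. Since $1 - e^{- \pi /4} > 1/2$, this proves (\ref{Bessel}).

Now let $s := \sum_j \| P_j x \|^2$ and take $y_j := P_j^H P_j x$. By (\ref{Bessel}),
\[
s^2 = \Big( x^H \sum_j y_j \Big)^2 \leq 2 \| x \|^2 \sum_j \| y_j \|^2 \leq
2 s\, \| x \|^2 \max_j \| P_j \|^2 ,
\]
and (\ref{Riesz}) follows from Theorem \ref{thm:proj}.
\end{proof}

These two theorems hold for every $\alpha < 1$ when the lattice cells have area $\pi$.
This is the source of the sharp coefficient $\pi$ in (\ref{main}).

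\section{Analysis for General Matrices} \label{sec:genl}
Theorem \ref{thm:Riesz} needs a lower bound on every eigenvalue of $D(T)$, whereas we will
know only a bound on $\tau_0 (T)$. The next theorem passes from the second kind of information
to the first by a similarity that differs from the identity in low rank. Minimizing the
Frobenius norm over a similarity class is an old way to approach normality \cite{Mirsky}. The
constraint and penalty used here imitate the obstacle problem that defines partial balayage in
potential theory \cite{GusSak}.

\begin{theorem}
\label{thm:obstacle}
For every square matrix $T$ and every $\alpha > 0$, there is a Hermitian matrix $K \geq I$
such that
\[
D( K^{1/2} T K^{-1/2} ) \geq - \alpha I \qquad \mbox{and} \qquad
\rank (K-I) \leq \tau_0 (T) / \alpha .
\]
\end{theorem}

\begin{proof}
On the closed set of Hermitian matrices $K \geq I$, consider
\[
f(K) := \tr ( T^H K T K^{-1} ) + \alpha \log \det K .
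\]
The first term is $\| K^{1/2} T K^{-1/2} \|_F^2 \geq 0$, and the second is at least
$\alpha \log \| K \|$. So $f$ attains its minimum at some $K$. Put
$T_1 := K^{1/2} T K^{-1/2}$ and $L := D( T_1 ) + \alpha I$. For Hermitian $X$ and
$K_t := K^{1/2} (I + tX) K^{1/2}$, we have
\[
f( K_t ) = \tr \left( T_1^H (I+tX) T_1 (I+tX)^{-1} \right) + \alpha \log \det (I+tX)
+ \alpha \log \det K ,
\]
and the derivative at $t=0$ is $\tr (XL)$. Hence $\tr (XL) \geq 0$ whenever $K_t \geq I$ for
small $t>0$.

Every $X \geq 0$ qualifies, so $L \geq 0$. This is the first assertion. The choice
$X = K^{-1} - I$ also qualifies, because then $K_t = (1-t) K + tI$. So
$\tr ( (I - K^{-1} ) L ) \leq 0$. Both factors are positive semidefinite, and therefore
$L \Pi = 0$, where $\Pi$ is the orthogonal projection onto the range of $K-I$. With
$\Pi^{\perp} := I - \Pi$, taking the trace gives
\[
\alpha \rank \Pi = - \tr ( \Pi D( T_1 ) ) =
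\| \Pi^{\perp} T_1 \Pi \|_F^2 - \| \Pi T_1 \Pi^{\perp} \|_F^2 .
\]
Since $K$ commutes with $\Pi$ and $K \Pi^{\perp} = \Pi^{\perp}$,
\[
\Pi^{\perp} T_1 \Pi = ( \Pi^{\perp} T \Pi ) K^{-1/2} , \qquad
\Pi T_1 \Pi^{\perp} = K^{1/2} ( \Pi T \Pi^{\perp} ) .
\]
Multiplication by $K^{-1/2}$ cannot increase a Frobenius norm, and multiplication by $K^{1/2}$
cannot decrease one. Using $\tr D(T) = 0$, we conclude that
\[
\alpha \rank \Pi \leq \| \Pi^{\perp} T \Pi \|_F^2 - \| \Pi T \Pi^{\perp} \|_F^2 =
\tr ( \Pi^{\perp} D(T) ) \leq \tau_0 (T) . \qedhere
\]
\end{proof}

We can now prove a statement that is stronger than Theorem \ref{thm:main} in two ways. It
counts small singular values on each individual grid, and it allows $A$ to be restricted to
any subspace.

\begin{theorem}
\label{thm:grid}
Let $A$ be an $n$ by $n$ matrix, let $Q$ be an $n$ by $d$ matrix with orthonormal columns, and
put $\tau := \tr ( Q^H D(A) Q )_{+}$. Given $\epsilon > 0$, let $N(z)$ be the number of
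singular values of $(A-zI) Q$ that are less than $\epsilon$. Then for every
$z_0 \in \mathbb{C}$ and every $h > 10 \epsilon$,
\begin{equation}
\sum_{z \in z_0 + h \Gamma} N(z) \leq \frac{d + \tau / h^2}{1 - 10 \epsilon / h} .
\label{grid}
\end{equation}
\end{theorem}

\begin{proof}
Replacing $A$ by $(A - z_0 I)/h$ and $\epsilon$ by $\epsilon / h$, we may assume that
$z_0 = 0$, $h=1$ and $\epsilon < 1/10$. Let $M$ be the sum in (\ref{grid}). It is finite, since
$N(z) = 0$ for $|z| \geq \| A \| + \epsilon$, and we may assume that $M > d$. Set
\[
\alpha := 1 - 5 \epsilon , \qquad \rho := (1- \alpha )/12 = 5 \epsilon / 12 .
\]

{\em Step 1: Approximate eigenvectors.}
For each $z \in \Gamma$, choose $N(z)$ orthonormal right singular vectors of $(A-zI)Q$ with
singular values less than $\epsilon$. List all of these vectors as $w_1 , \ldots , w_M$, with
lattice points $z_1 , \ldots , z_M$ and singular values $s_1 , \ldots , s_M$. Define
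\[
V := [ Q w_1 , \ldots , Q w_M ] , \quad Z := \mbox{diag} ( z_i ) , \quad
\Sigma := \mbox{diag} ( s_i ) , \quad E := AV - VZ .
\]
The matrix $V$ has unit columns and rank at most $d$, and the columns that belong to one
lattice point are orthonormal. Also $\| E \|_F^2 \leq M \epsilon^2$. The equations
$Q^H (A - z_i I)^H (A - z_i I) Q w_i = s_i^2 w_i$ say that
$Q^H ( A^H E - E Z^H ) = Q^H V \Sigma^2$. Since $V = Q Q^H V$, it follows that
\begin{equation}
V^H ( A^H E - E Z^H ) = V^H V \Sigma^2 . \label{singular}
\end{equation}

{\em Step 2: A matrix with spectrum in $\Gamma$.}
Define the $M$ by $M$ matrices
\[
G := \rho I + V^H V , \qquad T := G^{1/2} Z G^{-1/2} .
\]
We claim that
\begin{equation}
\tau_0 (T) \leq \tau + 5 M \epsilon . \label{transfer}
\end{equation}
To see this we realize $T$ as the restriction of a larger matrix to a graph, a device familiar
from the intertwining argument of Berger and Shaw \cite{BergerShaw2}. Let
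\[
\widetilde{A} := \left[ \begin{array}{cc} A & - \rho^{-1/2} E \\ 0 & Z \end{array} \right] ,
\qquad
W := \left[ \begin{array}{c} V \\ \rho^{1/2} I \end{array} \right] G^{-1/2} .
\]
Then $W^H W = I$ and $\widetilde{A} W = WT$. Hence $T^H T = W^H \widetilde{A}^H \widetilde{A} W$
and $T T^H \leq W^H \widetilde{A} \widetilde{A}^H W$, so $D(T) \leq W^H D( \widetilde{A} ) W$.
Because $Z$ is normal,
\[
D( \widetilde{A} ) = \left[ \begin{array}{cc}
D(A) + \rho^{-1} E E^H & \rho^{-1/2} ( A^H E - E Z^H ) \\
\rho^{-1/2} ( A^H E - E Z^H )^H & - \rho^{-1} E^H E \end{array} \right] .
\]
Put $X := V G^{-1/2}$ and $Y := V \Sigma^2 G^{-1/2}$. Dropping the lower right block, which is
negative semidefinite, and using (\ref{singular}), we find
\begin{equation}
D(T) \leq X^H D(A) X + \rho^{-1} X^H E E^H X + X^H Y + Y^H X . \label{DT}
\end{equation}
Here $\| X \| \leq 1$, $X = Q Q^H X$, $\| X \|_F^2 \leq d \leq M$ and
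$\| Y \|_F^2 \leq M \epsilon^4 / \rho$. If $\Pi$ is any orthogonal projection, then
$0 \leq Q^H X \Pi X^H Q \leq I$, so $\tr ( \Pi X^H D(A) X ) \leq \tau$. Therefore (\ref{DT}) gives
\[
\tr ( \Pi D(T) ) \leq \tau + \frac{M \epsilon^2}{\rho} + \frac{2 M \epsilon^2}{\sqrt{\rho}}
\leq \tau + \frac{2 M \epsilon^2}{\rho} = \tau + \frac{24}{5} M \epsilon ,
\]
where we used $\rho \leq 1/4$. Maximizing over $\Pi$ proves (\ref{transfer}).

{\em Step 3: Counting dimensions.}
Apply Theorem \ref{thm:obstacle} to $T$ and $\alpha$, and put $S := K^{1/2} G^{1/2}$. The matrix
$S Z S^{-1} = K^{1/2} T K^{-1/2}$ satisfies the assumptions of Theorem \ref{thm:Riesz}. Moreover,
\[
S^H S = \rho I + V^H V + R , \qquad R := G^{1/2} (K-I) G^{1/2} \geq 0 ,
\]
and $\rank R \leq \tau_0 (T) / \alpha$.

Suppose that $M > d + \rank R$. Then there is a unit vector $a$ with $Va = 0$ and $Ra = 0$, so
that $\| Sa \|^2 = \rho$. Write $a = \sum_{z \in \Gamma} a_z$, where $a_z$ keeps the entries of
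$a$ whose indices satisfy $z_i = z$. The spectral projections of $S Z S^{-1}$ send $Sa$ to the
vectors $S a_z$. Since the columns of $V$ that belong to $z$ are orthonormal,
$\| S a_z \|^2 \geq (1+ \rho ) \| a_z \|^2$. Theorem \ref{thm:Riesz} now gives
\[
1 + \rho \leq \sum_z \| S a_z \|^2 \leq \frac{12}{1- \alpha}\, \| Sa \|^2 = 1 ,
\]
which is impossible. Hence $M \leq d + \tau_0 (T) / \alpha$. By (\ref{transfer}),
$(1 - 5 \epsilon ) M \leq d + \tau + 5 M \epsilon$, and this is (\ref{grid}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $h = 10 \epsilon / \delta$ in (\ref{grid}) and integrate over $z_0$ in one cell of
$h \Gamma$. The cell has area $\pi h^2$, so for any $Q$,
\begin{equation}
\int_{\mathbb{C}} N \leq \frac{\pi}{1- \delta}
\left( \tau + \frac{100\, d \epsilon^2}{\delta^2} \right) . \label{rect}
\end{equation}
Now let the columns of $Q$ be orthonormal eigenvectors of $D(A)$ for
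$\mu_{k+1} , \ldots , \mu_n$. Then $d = n-k$ and $\tau = \tau_k (A)$. If
$z \in \Lambda_{\epsilon}^{(j)} (A)$, then $\| (A-zI) x \| < \epsilon \| x \|$ for all nonzero
$x$ in a subspace of dimension $j$. This subspace meets the range of $Q$ in dimension at least
$j-k$, so $N(z) \geq j-k$. Thus $N(z)$ is at least the number of indices $j>k$ for which
$z \in \Lambda_{\epsilon}^{(j)} (A)$, and (\ref{main}) follows from (\ref{rect}).
\end{proof}

\section{Rank One Behavior and Singular Vectors} \label{sec:rankone}
We return to the two phenomena observed in \cite{GKS}. Note that at points of $S_{\eta} (A)$
other than eigenvalues, $\sigma_1 (z)$ is simple, so $| u_1 (z)^H v_1 (z) |$ is well defined.

\begin{corollary}
\label{cor:rankone}
Let $A$ have order $n \geq 2$, let $\epsilon > 0$, and let $\eta , \delta \in (0,1)$. There is a
set $\Omega$ such that
\begin{equation}
\sigma_2 (z) / \sigma_1 (z) < \eta \quad \mbox{and} \quad | u_1 (z)^H v_1 (z) | < \eta
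\qquad \mbox{for all } z \in \Lambda_{\epsilon} (A) \setminus \Omega , \label{good}
\end{equation}
and whose area satisfies both of the bounds
\begin{eqnarray}
\area \Omega & \leq & \frac{\pi}{1- \delta}
\left( \tau_1 (A) + \frac{104\, n \epsilon^2}{\delta^2 \eta^2} \right) , \label{bad1} \\
\area \Omega & \leq & \frac{\pi}{1- \delta}
\left( \tau_0 (A) + \frac{104\, n \epsilon^2}{\delta^2 \eta^2} \right)
- \area \Lambda_{\epsilon} (A) . \label{bad0}
\end{eqnarray}
\end{corollary}

\begin{proof}
With $B := A - zI$, define the nonnegative function
\[
\phi (z) := \epsilon^2 \tr \left( ( B^H B + \epsilon^2 I )^{-1} ( B B^H + \epsilon^2 I )^{-1} \right) .
\]
Up to normalization, this is the density of the regularized Brown measure (see
\cite{HaagSch}), and its integral is $\pi n$. Indeed,
$\chi (z) := \tr ( B^H ( B B^H + \epsilon^2 I )^{-1} )$ satisfies $\bar{\partial} \chi = - \phi$
and $\chi (z) = -n/z + O( |z|^{-2} )$, so the value follows from Green's formula on large disks.

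If $z$ is not an eigenvalue, then expanding in singular vectors gives
\[
\phi (z) = \sum_{i,j} \frac{\epsilon^2\, | u_i (z)^H v_j (z) |^2}
{( \sigma_i (z)^{-2} + \epsilon^2 ) ( \sigma_j (z)^{-2} + \epsilon^2 )} .
\]
For $z \in \Lambda_{\epsilon} (A)$, the term with $i=j=1$ is at least
$| u_1^H v_1 |^2 / ( 4 \epsilon^2 )$. Let $\Omega$ be the union of the spectrum, the set
$\Lambda_{\epsilon / \eta}^{(2)} (A)$, and the set where $\phi \geq \eta^2 / ( 4 \epsilon^2 )$.
At points of $\Lambda_{\epsilon} (A) \setminus \Omega$ we have
$\sigma_2 \leq \eta / \epsilon < \eta \sigma_1$ and $| u_1^H v_1 | < \eta$, which is (\ref{good}).
By Markov's inequality,
\[
\area \Omega \leq \area \Lambda_{\epsilon / \eta}^{(2)} (A) + 4 \pi n \epsilon^2 / \eta^2 .
\]
Apply Theorem \ref{thm:main} with $\epsilon / \eta$ in place of $\epsilon$. The case $k=1$ gives
(\ref{bad1}). The case $k=0$ gives (\ref{bad0}), because
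$\Lambda_{\epsilon} (A) \subset \Lambda_{\epsilon / \eta}^{(1)} (A)$.
\end{proof}

The corollary identifies two structural causes of rank one behavior. The first is that $D(A)$
has only one significant positive eigenvalue. If $\tau_1 (A) = 0$, as for Jordan blocks and for
all Arnoldi matrices of normal matrices, then (\ref{good}) holds outside an area
$O( n \epsilon^2 / \eta^2 )$. For such a matrix, as soon as $\Lambda_{\epsilon} (A)$ has much
greater area than is possible for a normal matrix of the same order, the resolvent is close to
rank one, with nearly orthogonal singular vectors, on nearly all of $\Lambda_{\epsilon} (A)$.

The second cause is that the area of the pseudospectrum is close to $\pi \tau_0 (A)$. The
largest singular value then uses up almost all of the area that Theorem \ref{thm:main} allows,
and by (\ref{bad0}) little is left for the others.

\section{Large Toeplitz and Twisted Toeplitz Matrices} \label{sec:Toeplitz}
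Let $A_n$ be the Grcar matrix of order $n$, with symbol
$b(t) = \sum_l b_l t^l = - t^{-1} + 1 + t + t^2 + t^3$, $|t|=1$. For $z$ off the curve traced by
$b$, let $\nu (z)$ be the winding number of the curve about $z$. By the splitting theorem
\cite[Theorem 9.4]{BottGrud}, the $| \nu (z) |$ smallest singular values of $A_n - zI$ tend to
zero exponentially. Green's formula gives
$\int_{\mathbb{C}} \nu = \pi \sum_l l\, | b_l |^2 = 5 \pi$. Fatou's lemma for the lower bound,
and (\ref{limit}) with (\ref{grcar}) for the upper bound, now show that
\[
\lim_{n \rightarrow \infty} \sum_{j} \area \Lambda_{1/n}^{(j)} ( A_n ) = 5 \pi .
\]
So equality holds in (\ref{limit}) with $k=0$. In the limit, the terms with $j \geq 2$ contribute
less than $0.44 \pi$, and the pseudospectrum contributes more than $4.56 \pi$. By (\ref{bad1}),
for large $n$ both inequalities in (\ref{good}) hold with $\eta = n^{-1/4}$ on more than $90$
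percent of $\Lambda_{1/n} ( A_n )$.

For periodic matrices with smoothly varying diagonals, equality is the rule. Let $a_l$,
$|l| \leq q$, be complex $C^2$ functions of period $1$. The {\em twisted Toeplitz matrix} $A_n$
with symbol $p$ is defined by
\begin{equation}
( A_n x )_j := \sum_{l=-q}^{q} a_l (j/n)\, x_{j+l} , \qquad
p(s, \theta ) := \sum_{l=-q}^{q} a_l (s)\, e^{il \theta} , \label{twisted}
\end{equation}
with indices modulo $n$. The Jacobian of $p$, as a map from the torus
$[0,1) \times [0, 2 \pi )$ to the plane, is
$\mathcal{J} := \mbox{Im} ( \overline{p_s}\, p_{\theta} )$. Let $m(z)$ be the number of points
of the torus at which $p = z$ and $\mathcal{J} > 0$.

Trefethen and Chapman \cite{TrefChap} showed that each such point produces a wave packet that is
an approximate eigenvector; we repeat a simple form of their construction below. For
one-dimensional differential operators with smooth coefficients, matching upper bounds are
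obtained by microlocal methods; see \cite{Sjostrand}. Here the upper bound comes directly from
Theorem \ref{thm:main}.

\begin{theorem}
\label{thm:twisted}
Let $A_n$ be given by (\ref{twisted}), with periodic $C^2$ coefficients, and suppose that
$n \epsilon_n \rightarrow \infty$ and $n \epsilon_n^2 \rightarrow 0$. Let $N_n (z)$ be the number
of singular values of $( A_n - zI )^{-1}$ that exceed $1/ \epsilon_n$. Then
\[
\lim_{n \rightarrow \infty} \pi \tau_0 ( A_n ) = \int_{\mathbb{C}} m
\qquad \mbox{and} \qquad
\lim_{n \rightarrow \infty} \int_{\mathbb{C}} | N_n - m | = 0 .
\]
In particular, equality holds in (\ref{limit}) with $k=0$.
\end{theorem}

\begin{proof}
Taylor expansion in (\ref{banded}) gives, with the coefficients evaluated at $j/n$,
\[
n\, D( A_n )_{j,j+r} = \sum_{l - l' = r}
\left( l' a_l' \, \overline{a_{l'}} + l\, a_l \, \overline{a_{l'}'} \right) + O(1/n) .
\]
Thus $n D( A_n )$ differs by $O(1/n)$ in norm from the twisted Toeplitz matrix with symbol
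$i p_s \overline{p_{\theta}} - i p_{\theta} \overline{p_s} = 2 \mathcal{J}$. For $C^1$
coefficients, a product of twisted Toeplitz matrices differs by $O(1/n)$ from the matrix of the
product of the symbols. Hence
\[
\frac{1}{n} \tr f( n D( A_n ) ) \rightarrow
\frac{1}{2 \pi} \int_0^1 \!\! \int_0^{2 \pi} f( 2 \mathcal{J} )\, d \theta \, ds
\]
for every polynomial $f$. The Hermitian matrices $n D( A_n )$ are uniformly bounded, so the same
holds for every continuous $f$. Taking $f(t) = \max (t,0)$ and changing variables, with
multiplicity, we obtain
\[
\pi \tau_0 ( A_n ) \rightarrow \int_0^1 \!\! \int_0^{2 \pi} \max ( \mathcal{J} , 0 )\,
d \theta \, ds = \int_{\mathbb{C}} m .
\]
In particular, $m$ is integrable and finite almost everywhere.

Fix $z$ with $m(z) < \infty$, and let $( s_0 , \theta_0 )$ be one of the points counted by
$m(z)$. At that point, $c := i p_s / p_{\theta}$ has real part
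$\mathcal{J} / | p_{\theta} |^2 > 0$. For $-n/2 \leq j - n s_0 < n/2$, put
\[
x_j := e^{ij \theta_0} \varphi ( t_j ) , \qquad t_j := ( j - n s_0 ) / \sqrt{n} , \qquad
\varphi (t) := e^{- c t^2 /2} .
\]
Taylor expansion gives, for any fixed $\gamma \in ( 0, \mbox{Re}\, c /2 )$,
\[
( ( A_n - zI ) x )_j = n^{-1/2} e^{ij \theta_0}
\left( p_s t_j \varphi ( t_j ) - i p_{\theta} \varphi' ( t_j ) \right)
+ O \big( n^{-1} e^{- \gamma t_j^2} \big) .
\]
The terms that wrap around modulo $n$ are exponentially small and are covered by the error term.
The expression in parentheses vanishes by the choice of $c$, so
$\| ( A_n - zI ) x \| = O(1/n) \| x \|$.

Each of these $m(z)$ vectors has squared norm of order $\sqrt{n}$. The inner product of two
different ones is $O(1)$: by Gaussian decay if their values of $s_0$ differ, and by summation by
parts if only their values of $\theta_0$ differ. For large $n$ they therefore span a space of
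dimension $m(z)$ on which $A_n - zI$ has norm $O(1/n)$. Since
$n \epsilon_n \rightarrow \infty$, we get $N_n (z) \geq m(z)$ for all large $n$.

Finally, write
\[
\int_{\mathbb{C}} | N_n - m | = \int_{\mathbb{C}} ( N_n - m ) +
2 \int_{\mathbb{C}} \max ( m - N_n , 0 ) .
\]
The last integral tends to $0$ by dominated convergence. The first integral on the right has
upper limit at most $0$, by (\ref{limit}) and the limit of $\tau_0 ( A_n )$ found above.
\end{proof}

Applying the theorem with $\epsilon_n = n^{-7/8}$ and with $\epsilon_n = n^{-5/8}$ shows that
$\sigma_2 / \sigma_1 < n^{-1/4}$ on the region where $m(z) = 1$, apart from a set whose area
tends to zero. For example, if $p = e^{2 \pi i s} + e^{i \theta}$, then $m = 1$ almost everywhere
in the disk $|z| < 2$. In this example $D( A_n )$ has norm $O(1/n)$, so $\tau_1$ is nearly equal
to $\tau_0$. The rank one behavior is explained by (\ref{bad0}) and not by (\ref{bad1}).

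\section{Extensions and Open Problems} \label{sec:open}
Theorem \ref{thm:main} can be combined with three simple changes of the matrix. The sets
(\ref{sets}) for $A^H$ are the complex conjugates of those for $A$, so $\tau_k (A)$ may be
replaced by $\tau_k ( A^H )$, which is formed from the negative eigenvalues of $D(A)$. If $L$
has rank $r$, then $\Lambda_{\epsilon}^{(j+r)} (A+L) \subset \Lambda_{\epsilon}^{(j)} (A)$, so
changing a few boundary rows only shifts the index $k$. If $X$ has condition number $\kappa$,
then $\Lambda_{\epsilon}^{(j)} ( X A X^{-1} ) \subset \Lambda_{\kappa \epsilon}^{(j)} (A)$, so
the self-commutator may be computed in another inner product, at the price of a factor
$\kappa^2$ in the term $n \epsilon^2$.

Inequalities (\ref{grid}) and (\ref{rect}) do not involve the order of $A$ at all. They may
therefore be useful when the resolvent of a very large matrix is sampled on a grid and the
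responses are sought in a subspace of moderate dimension. One Hermitian eigenvalue problem of
order $d$ bounds the total number of strongly amplified directions over the whole grid.

We have not determined the best form of the second term in (\ref{main}). The constant $100$ was
not optimized, and we do not know the best power of $\delta$. A natural question is whether
\[
\Big( \frac{1}{\pi} \sum_j \area \Lambda_{\epsilon}^{(j)} (A) \Big)^{1/2} \leq
\sqrt{\tau_0 (A)} + \sqrt{n}\, \epsilon
\]
holds for every matrix. This would be an equality for normal matrices, and in the limit for
the Jordan, Grcar and twisted Toeplitz examples above.

Finally, the conditions in Corollary \ref{cor:rankone} are sufficient for rank one behavior, but
we do not claim that they are necessary, and they do not decide what happens at a prescribed
point $z$. It would be interesting to know whether the eigenvectors of $D(A)$ can be used to
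locate the exceptional set, and whether a small value of $\tau_1 (A)$ forces the near
orthogonality relations that \cite{GKS} observes at ill-conditioned eigenvalues.

\begin{thebibliography}{99}

\bibitem{AGV}
G.~Armentia, J.-M. Gracia, and F.~E. Velasco, {\em Identical pseudospectra of any geometric
multiplicity}, Linear Algebra Appl., 436 (2012), pp.~1683--1688.

\bibitem{BKMS}
J.~Banks, A.~Kulkarni, S.~Mukherjee, and N.~Srivastava, {\em Gaussian regularization of the
pseudospectrum and Davies' conjecture}, arXiv:1906.11819.

\bibitem{BergerShaw}
C.~A. Berger and B.~I. Shaw, {\em Selfcommutators of multicyclic hyponormal operators are always
trace class}, Bull. Amer. Math. Soc., 79 (1973), pp.~1193--1199.

\bibitem{BergerShaw2}
C.~A. Berger and B.~I. Shaw, {\em Intertwining, analytic structure, and the trace norm estimate},
in Lecture Notes in Math. 345, Springer, 1973.

\bibitem{BOC}
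B.~Berndtsson and J.~Ortega Cerd\`a, {\em On interpolation and sampling in Hilbert spaces of
analytic functions}, J. Reine Angew. Math., 464 (1995), pp.~109--128.

\bibitem{BottGrud}
A.~B\"ottcher and S.~M. Grudsky, {\em Spectral Properties of Banded Toeplitz Matrices}, SIAM, 2005.

\bibitem{CareyPincus}
R.~W. Carey and J.~D. Pincus, {\em An invariant for certain operator algebras}, Proc. Nat. Acad.
Sci. USA, 71 (1974), pp.~1952--1956.

\bibitem{CrouGreen}
M.~Crouzeix and A.~Greenbaum, {\em Update to: Spectral sets: numerical range and beyond},
arXiv:2609.22460.

\bibitem{GKS}
A.~Greenbaum, F.~Kyanfar, and A.~Salemi, {\em When is the resolvent like a rank one matrix?},
SIAM J. Matrix Anal. Appl., 47 (2026), pp.~1326--1348. Our discussion refers to the January 2025
version, arXiv:2501.07686.

\bibitem{GreenWell}
A.~Greenbaum and N.~Wellen, {\em Comparison of K-spectral set bounds on norms of functions of a
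matrix or operator}, Linear Algebra Appl., 694 (2024), pp.~52--77.

\bibitem{GusSak}
B.~Gustafsson and M.~Sakai, {\em Properties of some balayage operators, with applications to
quadrature domains and moving boundary problems}, Nonlinear Anal., 22 (1994), pp.~1221--1245.

\bibitem{HaagSch}
U.~Haagerup and H.~Schultz, {\em Brown measures of unbounded operators affiliated with a finite
von Neumann algebra}, Math. Scand., 100 (2007), pp.~209--263.

\bibitem{HeltonHowe}
J.~W. Helton and R.~E. Howe, {\em Integral operators: commutators, traces, index and homology},
in Lecture Notes in Math. 345, Springer, 1973, pp.~141--209.

\bibitem{KachSaf}
I.~Kachkovskiy and Y.~Safarov, {\em Distance to normal elements in $C^*$-algebras of real rank
zero}, J. Amer. Math. Soc., 29 (2016), pp.~61--80.

\bibitem{Mirsky}
L.~Mirsky, {\em On the minimization of matrix norms}, Amer. Math. Monthly, 65 (1958),
pp.~106--107.

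\bibitem{PalYak}
A.~Pal and D.~V. Yakubovich, {\em Infinite-dimensional features of matrices and pseudospectra},
arXiv:1609.08325.

\bibitem{Putnam}
C.~R. Putnam, {\em An inequality for the area of hyponormal spectra}, Math. Z., 116 (1970),
pp.~323--330.

\bibitem{SeipWall}
K.~Seip and R.~Wallst\'en, {\em Density theorems for sampling and interpolation in the
Bargmann--Fock space II}, J. Reine Angew. Math., 429 (1992), pp.~107--113.

\bibitem{Shah}
R.~Shah, {\em The pseudospectrum of random compressions of matrices}, arXiv:2501.01418.

\bibitem{Sjostrand}
J.~Sj\"ostrand, {\em Non-Self-Adjoint Differential Operators, Spectral Asymptotics and Random
Perturbations}, Birkh\"auser, 2019.

\bibitem{Sugahara}
Y.~Sugahara, {\em The Helton--Howe measure of almost normal Toeplitz operators}, arXiv:2602.07504.

\bibitem{TrefChap}
L.~N. Trefethen and S.~J. Chapman, {\em Wave packet pseudomodes of twisted Toeplitz matrices},
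Comm. Pure Appl. Math., 57 (2004), pp.~1233--1264.

\bibitem{TrefEmb}
L.~N. Trefethen and M.~Embree, {\em Spectra and Pseudospectra}, Princeton University Press, 2005.

\bibitem{Zhu}
K.~Zhu, {\em Analysis on Fock Spaces}, Springer, 2012.

\end{thebibliography}

\end{document}
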